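\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem*{mainthm}{Main Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\dc}{\hat c}
\newcommand{\uc}{\check c}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\obj}{OBJ}

\title{Multiagent Matroid Upgrading:\\ A Short Proof that Greedy is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the multiagent matroid upgrading problem. Every agent pays for a cheapest basis of its own matroid, and a planner may lower the costs of $k$ elements to prescribed values. The aim is to minimize a sum of non-decreasing convex functions of the payments. Ma, Peng, Xu, Xu and Zhang showed that a natural greedy algorithm is optimal.

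We give a short, self-contained proof of their theorem, for all matroids and all ways of breaking ties. It compares an optimal solution with a closest optimal solution for the next quota, and makes one symmetric basis exchange between them. The comparison handles all agents at once. It needs no optimality theorem for a single agent, no convexity of the optimal cost in the quota, and no separate argument for dividing the quota.
\end{abstract}

\section{Introduction}

A planner who shares a limited number of improvements among several agents must decide both how many each agent receives and where they are placed. The \emph{multiagent matroid upgrading problem} (MMUP) of Ma, Peng, Xu, Xu and Zhang~\cite{ma} models the two decisions together.

Agent $i\in[n]$ owns a matroid $\cM_i$ on a set $E_i$, and these sets partition a finite non-empty set $E$. Upgrading an element $e$ brings its cost down from $\dc(e)$ to $\uc(e)$. Thus an upgrade set $S\subseteq E$ gives the costs $c_S(e)=\uc(e)$ for $e\in S$ and $c_S(e)=\dc(e)$ for $e\notin S$. For a quota $k$, the problem is
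\begin{equation}
\min_{S\subseteq E,\ |S|\le k}\ \sum_{i\in[n]}F_i\bigl(\delta_i(S)\bigr),
\qquad\text{where}\quad
\delta_i(S)=\min_{B\text{ basis of }\cM_i}\ \sum_{e\in B}c_S(e)
\tag{MMUP}
\end{equation}
and each $F_i$ is non-decreasing and convex. The guiding application is network upgrading, where $\delta_i(S)$ is the cost of a minimum spanning tree (MST) of agent $i$'s network. Linear functions $F_i$ measure efficiency, while rapidly growing ones favor the agents who pay most.

\subsection{Our Contributions}

We give a simpler proof of the following result.

\begin{mainthm}[Ma et al.~\cite{ma}]
A greedy algorithm (Algorithm~\ref{alg:greedy}) solves every MMUP instance exactly, in polynomial time.
\end{mainthm}

As in~\cite{ma}, the key is \emph{nestedness}: an optimal solution for quota $t$ extends to one for quota $t+1$. The original proof reaches this in three stages. It proves nestedness for one agent, by a case analysis that uses circuit elimination and multiple basis exchange. It then builds an auxiliary instance to show that an agent's optimal cost is convex in its quota. Finally, it uses the history of the greedy choices to shift quota between agents.

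We replace the three stages by one comparison. Let $S$ and $T$ be optimal for quotas $t$ and $t+1$, with $T$ closest to $S$, and take an agent who has more upgrades in $T$. A basis exchange moves one of these upgrades to $S$, and perhaps moves another back, without raising the sum of the agent's two costs. \emph{The choice of $T$ forces both new costs to lie between the two old ones.} Convexity of $F_i$ therefore applies directly, and nestedness follows. The argument uses only the symmetric exchange of single elements, whose short proof we include.

\subsection{Other Related Works}

The single-agent problem is classical. If each element is replaced by two parallel copies, one for each cost, it becomes the problem of finding a cheapest basis with a limited number of red elements, which Gabow and Tarjan~\cite{gt} solve by successive best swaps. Closest to the present formulation is the work of Engel, Kalinowski and Savelsbergh~\cite{eks} on incremental network design. Their Lemma~3 is single-agent nestedness, proved by finding a cycle in an exchange digraph. Their Corollary~1 restricts the search to one final optimal basis, and our Lemma~\ref{lem:inclusion} is their observation in our notation. To obtain the Main Theorem from single-agent nestedness, one can add convexity in the quota and the theory of marginal allocation~\cite{fox,fg}. That route has the same three stages as~\cite{ma}.

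Our tools also have precedents in discrete convex analysis. Lemma~\ref{lem:transfer} says that $\delta_i$ is M$^\natural$-convex in the sense of Murota and Shioura~\cite{ms}. It is a variant of Shioura's theorem on weighted matroid rank functions~\cite{shioura}, and the idea of proving such an inequality by symmetric exchange appears in~\cite{murota}. Greedy minimizes an M$^\natural$-convex set function at every cardinality~\cite{dt,ms}, and passing to a closest optimum is a standard device for results of this kind. The MMUP objective, however, need not be M$^\natural$-convex (Remark~\ref{rem:fail}). What we add is that it still satisfies the exchange inequality at the one pair of solutions where it is needed. This makes the second and third stages unnecessary.

\subsection{Paper Organization}

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:alg} gives the algorithm and derives its optimality from two lemmas, which are proved in Sections~\ref{sec:single} and~\ref{sec:multi}. Section~\ref{sec:ext}, which is not needed for the Main Theorem, treats minimax objectives and interval fairness. Section~\ref{sec:con} concludes.

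\section{Preliminaries}\label{sec:pre}

We work with general matroids throughout.
\begin{itemize}
\item \textbf{Input:} matroids $\cM_1,\dots,\cM_n$, given by independence oracles; costs $\dc\ge\uc\ge0$; an integer $k\ge1$; and non-decreasing convex functions $F_i\colon[0,\infty)\to\mathbb R$, given by value oracles.
\item \textbf{Output:} a set $S\subseteq E$ with $|S|\le k$.
\item \textbf{Objective:} minimize $\obj(S)=\sum_i F_i(\delta_i(S))$.
\end{itemize}

We write $S_i=S\cap E_i$, $S+x=S\cup\{x\}$, $S-x=S\setminus\{x\}$ and $c_S(B)=\sum_{e\in B}c_S(e)$. The cost $\delta_i(S)$ depends only on $S_i$. Enlarging $S$ never increases $\delta_i(S)$ or $\obj(S)$.

\begin{lemma}[Symmetric Exchange~\cite{brualdi}]\label{lem:sym}
If $A,B$ are bases of a matroid and $x\in B\setminus A$, then there is $y\in A\setminus B$ such that $A-y+x$ and $B-x+y$ are bases.
\end{lemma}
\begin{proof}
Let $K$ be the circuit in $A+x$. Since $K-x$ spans $x$ and $B-x$ does not, some $y\in K-x$ lies outside the span of $B-x$. Then $y\in A\setminus B$ and $B-x+y$ is a basis. So is $A-y+x$, because $y\in K$.
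\end{proof}

\section{An Optimal Greedy Algorithm}\label{sec:alg}

Algorithm~\ref{alg:greedy} is the algorithm of~\cite{ma}. All ties in it may be broken arbitrarily.

\begin{algorithm}[ht]
\caption{Greedy Upgrading~\cite{ma}}\label{alg:greedy}
\begin{algorithmic}[1]
\STATE For each $i$, find a basis $C_i$ of $\cM_i$ of minimum $\uc$-cost.
\STATE $C\gets\bigcup_i C_i$; \ $S\gets\emptyset$.
\WHILE{$|S|<k$ and $S\ne C$}
\STATE Choose $e\in C\setminus S$ minimizing $\obj(S+e)$; \ $S\gets S+e$.
\ENDWHILE
\STATE \textbf{return} $S$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
On every MMUP instance, Algorithm~\ref{alg:greedy} finds an optimal solution in polynomial time. For the graphic matroids of connected simple graphs with $|V|$ vertices in total, it can be implemented in $O(k|V|^2)$ time.
\end{theorem}

No upgrade set can bring the cost of a basis of $\cM_i$ below the $\uc$-cost of $C_i$. Hence
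\begin{equation}\label{eq:floor}
\delta_i(C)\le\delta_i(X)\qquad\text{for all $i\in[n]$ and $X\subseteq E$.}
\end{equation}
The first of our two lemmas says that the next upgrade may be sought in $C$. The second says that earlier upgrades never have to be undone.

\begin{lemma}[Inclusion]\label{lem:inclusion}
For every $S\subseteq C$ and $x\in E_i$, there is $Y\subseteq C_i$ with $|Y|\le1$ and $\obj(S\cup Y)\le\obj(S+x)$.
\end{lemma}

\begin{definition}
A set is \emph{$t$-optimal} if it has at most $t$ elements and minimizes $\obj$ among all such subsets of $E$.
\end{definition}

\begin{lemma}[Nestedness]\label{lem:nest}
If $S$ is $t$-optimal and $|S|=t$, then $S+x$ is $(t+1)$-optimal for some $x\in E$.
\end{lemma}

We first deduce the theorem, and prove the lemmas in the next two sections.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show by induction that $S$ is $t$-optimal after $t$ rounds. This is clear for $t=0$. Suppose that it holds for $t$ and that another round takes place, so $S\subsetneq C$. By Lemmas~\ref{lem:nest} and~\ref{lem:inclusion}, some set $S\cup Y$ with $Y\subseteq C$ and $|Y|\le1$ is $(t+1)$-optimal. It is contained in one of the sets $S+e$ that the algorithm compares, so the greedy choice is $(t+1)$-optimal too. At termination, either $|S|=k$ and we are done, or $S=C$, which is optimal by~\eqref{eq:floor}.

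There are at most $|E|$ rounds with at most $|E|$ candidates each. A candidate is evaluated by one minimum-cost basis computation, so the time is polynomial. For graphs, Prim's algorithm finds $C$ and the initial MSTs in $O(|V|^2)$ time. When an edge $e$ is upgraded, a new MST is obtained by keeping the current one or by swapping $e$ for a costliest edge on the tree path between its ends (see, e.g.,~\cite[Lemma~2]{eks}). Each of the fewer than $|V|$ candidates in a round therefore takes $O(|V|)$ time.
\end{proof}

\section{Single Agent Upgrading}\label{sec:single}

All we need to know about an individual agent is that an upgrade can be handed from one solution to another, with at most one upgrade given in return.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $S,T\subseteq E$ and $x\in T_i\setminus S$. There is $Y\subseteq S_i\setminus T$ with $|Y|\le1$ such that $S'=(S+x)\setminus Y$ and $T'=(T-x)\cup Y$ satisfy
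\[
\delta_i(S')+\delta_i(T')\le\delta_i(S)+\delta_i(T).
\]
\end{lemma}
\begin{proof}
Let $A$ and $B$ be cheapest bases of $\cM_i$ under $c_S$ and $c_T$, respectively.

If $x\in A$ or $x\notin B$, take $Y=\emptyset$ and keep both bases. The cost of $B$ can rise only if $x\in B$, and then the cost of $A$ falls by the same amount.

Otherwise $x\in B\setminus A$. Take $y$ from Lemma~\ref{lem:sym}, and let $Y=\{y\}$ if $y\in S\setminus T$ and $Y=\emptyset$ if not. Use the basis $A-y+x$ for $S'$ and the basis $B-x+y$ for $T'$. The element $x$ costs $\uc(x)$ in its new basis, as it did in $B$. The element $y$ costs no more in its new basis than it did in $A$, since $y\in S$ implies $y\in T'$. All other costs are unchanged.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inclusion}]
If $x\in C$, take $Y=\{x\}$. Otherwise use Lemma~\ref{lem:transfer} to transfer $x$ from $S+x$ to $C$. This gives a set $C'$ and a set $Y\subseteq C_i$ with $|Y|\le1$ such that
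\[
\delta_i(C')+\delta_i(S\cup Y)\le\delta_i(C)+\delta_i(S+x).
\]
By~\eqref{eq:floor}, $\delta_i(S\cup Y)\le\delta_i(S+x)$. The other agents are unaffected.
\end{proof}

\section{Multiple Agent Upgrading}\label{sec:multi}

We now prove nestedness, directly for any number of agents and general functions $F_i$.

\begin{proof}[Proof of Lemma~\ref{lem:nest}]
Choose a $(t+1)$-optimal set $T$ that minimizes $|T\setminus S|$ and, subject to this, $\sum_j\delta_j(T)$. If $|T|\le t$, then $\obj(S)\le\obj(T)$ and any $x$ will do. Otherwise some agent $i$ has $|T_i|>|S_i|$. Pick $x\in T_i\setminus S$, and let $Y,S',T'$ be given by Lemma~\ref{lem:transfer}.

Each of $S'_i$ and $T'_i$ is a subset of $S_i\cup T_i$ with at most $|T_i|$ elements. Substituting either one for $T_i$ in $T$ thus increases neither $|T|$ nor $|T\setminus S|$. Such a substitution cannot lower $\delta_i$, for it would then lower $\sum_j\delta_j$ without raising $\obj$, against the choice of $T$. With $z=\delta_i(T)$, we may therefore write
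\[
\delta_i(S')=z+a,\qquad \delta_i(T')=z+b,\qquad a,b\ge0.
\]
Lemma~\ref{lem:transfer} says that $z+a+b\le\delta_i(S)$. As $F_i$ is convex and non-decreasing,
\[
F_i(z+a)+F_i(z+b)\ \le\ F_i(z+a+b)+F_i(z)\ \le\ F_i(\delta_i(S))+F_i(\delta_i(T)).
\]
The transfer does not affect the other agents, so
\begin{equation}\label{eq:key}
\obj(S')+\obj(T')\le\obj(S)+\obj(T).
\end{equation}

If $Y\ne\emptyset$, then $|S'|=t$, so $\obj(S')\ge\obj(S)$. By~\eqref{eq:key}, $T'$ is $(t+1)$-optimal, which is impossible because $|T'\setminus S|<|T\setminus S|$. Hence $Y=\emptyset$. Now $|T'|=t$, so $\obj(T')\ge\obj(S)$, and~\eqref{eq:key} shows that $S'=S+x$ is $(t+1)$-optimal.
\end{proof}

This completes the proof of the Main Theorem.

\begin{remark}\label{rem:fail}
For arbitrary sets $S$ and $T$, there may be no transfer satisfying~\eqref{eq:key}. Take one agent with $F_1(z)=z^2$, whose only basis is $\{u,v,x\}$. Let the default costs be $1,1,2$ and all upgraded costs be $0$. For $S=\{u,v\}$ and $T=\{x\}$, the right side of~\eqref{eq:key} is $8$. The left side is $16$ if $Y=\emptyset$, and $10$ otherwise. Thus $\obj$ is not M$^\natural$-convex.
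\end{remark}

\section{Further Extensions}\label{sec:ext}

Ma et al.~\cite{ma} also consider two variants of the model. Both follow quickly from the arguments above.

\subsection{Minimax Objective}

Here the objective is $\max_i F_i(\delta_i(S))$, and ties need care. Suppose that $k=3$, that every $F_i$ is the identity, and that each of three agents has a single basis, made of two elements with $\dc=1$ and $\uc=0$. No choice in the first two rounds changes the maximum. If both rounds serve the same agent, the final value is $2$, whereas the optimum is $1$.

We therefore state the rule that is implicit in the proof in~\cite{ma}. In each of $k$ rounds, take an agent $i$ with the largest $F_i(\delta_i(S))$. Stop if $S_i=C_i$, and otherwise upgrade an element $e\in C_i\setminus S$ minimizing $\delta_i(S+e)$.

\begin{theorem}
This rule is optimal for the minimax objective.
\end{theorem}
\begin{proof}
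An early stop is optimal by~\eqref{eq:floor}. Otherwise let $S$ be the output, with $|S|=k$ and value $\mu$, and let $T$ have value less than $\mu$. By Theorem~\ref{thm:main} for one agent and the identity function, the upgrades of agent $i$ always minimize $\delta_i$ among sets of at most their size. Whenever agent $i$ was served, its value was at least $\mu$, so it then had fewer than $|T_i|$ upgrades. Hence $|S_i|\le|T_i|$ for all $i$. The inequality is strict for an agent whose final value is $\mu$, so $|T|>k$.
\end{proof}

\subsection{Interval Fairness Constraints}

Now the objective is $\obj$ again, but a feasible set must also satisfy $p_i\le|S_i|\le q_i$ for all $i$. Assume that a feasible set exists. By~\eqref{eq:floor}, an agent with $p_i>|C_i|$ can be given any $p_i$ of its elements including $C_i$, and then be removed together with that much quota. For the same reason we may assume $q_i\le|C_i|$ for the remaining agents, and then that $k\le\sum_i q_i$.

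The algorithm of~\cite{ma} restricts each greedy choice to agents below their lower bounds while there are any, and afterwards to agents below their upper bounds.

\begin{theorem}
This algorithm is optimal under interval fairness constraints.
\end{theorem}
\begin{proof}
The first $p_i$ upgrades of agent $i$ form a run of Algorithm~\ref{alg:greedy} on that agent alone. So after $\sum_i p_i$ rounds, $S$ is optimal among the feasible sets of its size. From there, repeat the induction of Theorem~\ref{thm:main} over feasible sets. The proof of Lemma~\ref{lem:nest} still applies, since $|S'_i|$ and $|T'_i|$ lie between $|S_i|$ and $|T_i|$. It shows that $S$ or some feasible $S+x$ is optimal for the next quota. Lemma~\ref{lem:inclusion} also preserves feasibility, since it replaces $x$ by at most one element of the same agent.
\end{proof}

\section{Conclusion}\label{sec:con}

The optimality of greedy upgrading comes down to one transfer between optimal solutions for consecutive quotas. The proof of nestedness uses the matroids only through Lemma~\ref{lem:transfer} and the monotonicity of $\delta_i$. It therefore applies unchanged whenever the agents' costs are non-negative, non-increasing M$^\natural$-convex set functions.

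\end{document}
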